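# Approximate Identification in the Limit with Polynomial Time and Data of Arbitrary Linear Grammars, Given a Bound on Their Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear grammars are not identifiable in the limit with polynomial time and data (IPTD). Positive results, such as that of Patey and Coste (2026) for $(k,l)$-local-context substitutable languages, therefore restrict the target. We show that no restriction is needed if the learner may overgeneralize by an arbitrarily small amount of entropy.

Our learner receives positive examples, tolerances $\varepsilon,\delta$, and a bound $n$ on the size of a linear grammar, possibly ambiguous, for the target $L$. It runs in polynomial time. Once the sample includes a characteristic set of size $(n/\delta)^{O(1/\varepsilon)}$, it returns a fixed context-free grammar, not necessarily linear, which generates every string of $L$ and has entropy at most $(1+\varepsilon)h(L)+\delta$. There is no thickness assumption. For arbitrary context-free grammars, the same holds with thick data, when $h(L)$ is replaced by the largest growth rate of $L$ beyond a given length. Matching the entropy exactly requires exponential data.

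**Keywords:** Learnability, linear grammar, context-free grammar, local contexts, entropy, positive data

## 1. Introduction

The IPTD criterion of de la Higuera (1997) asks for a polynomial-time learner that is correct on every sample containing a small characteristic set. The same paper shows that context-free grammars, linear grammars and nondeterministic automata all fail it. Later work has looked for learnable subclasses. Among linear grammars, these include the even linear (Takada, 1988; Sempere and García, 1994) and deterministic linear ones (de la Higuera and Oncina, 2002).

For positive data, the main tool has been substitutability (Clark and Eyraud, 2007; Yoshinaka, 2008; Coste et al., 2012). Its data bounds usually involve the thickness of the grammar. Kuriyama (2014, revised) avoids thickness for linear languages that are substitutable under a fixed finite-semigroup typing. Patey and Coste (2026) avoid it for $(k,l)$-local-context substitutable languages, by decomposing each example into nested $(k,l)$-contexts. They observe that their languages are regular, and ask whether locality can give similar results for other linear grammars.

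In this paper we show that local contexts suffice for *all* linear grammars, provided that identification is approximate in the following one-sided sense. The hypothesis must contain the whole target, and its entropy, that is, its exponential growth rate, must be nearly that of the target. Such a hypothesis has no false negatives, and its probability of accepting a uniformly random string decays with nearly the best possible exponent. This does not imply that most of its strings belong to the target.

We prove three results, in each of which the learner is given a bound on the size of the target.

1. For any context-free target $L$ and length $m$, a learner that counts contexts makes polynomially many mistakes on $L\cap\Sigma^m$, for fixed $\varepsilon$. It never accepts more than $|L\cap\Sigma^m|^{1+\varepsilon}$ strings of that length (Theorem 9).
2. From polynomial thick data, it yields a grammar that contains $L$ at all lengths and has controlled growth at all lengths (Theorem 12).
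3. For linear targets, thickness disappears and the entropy is at most $(1+\varepsilon)h(L)+\delta$ (Theorem 14).

Contexts of logarithmic size are enough, at the cost of an additional $\varepsilon$ of entropy. For linear targets, a ceiling on the entropy can replace the size bound. Section 4.4 gives lower bounds.

Approximate identification goes back to Wharton (1974). Kobayashi and Yokomori (1997) learn least upper approximations within a fixed subclass, which can have much larger entropy than the target. The closest quantitative result we know is that of Sharan et al. (2018): windows of length $O(\log n/\varepsilon)$ predict an $n$-state hidden Markov model to within $\varepsilon$ on average. It concerns finite-state sources and gives no inclusion of languages.

Several ideas are borrowed. Paying a logarithmic price per piece for ignoring hidden states comes from Ziv and Lempel (1978) and Sharan et al. (2018). Hucke and Lohrey (2017) cut trees into one-hole contexts for universal coding, when the trees are observed. Bod (2006) counts the fragments of all possible parses, as a heuristic. Obtaining a characteristic set from an interactive learner follows Goldman and Mathias (1996).

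## 2. Definitions and notations

We begin with the learning criterion. The tolerances $\varepsilon$ and $\delta$ are always reciprocals of positive integers, and the entropy $h$ is defined below.

**Definition 1 (IPTD from above)** *A class $\mathcal R$ of grammars is IPTD from above with relative error $\varepsilon$ if there are polynomials $p,q$ and an algorithm, receiving a finite sample $S$, an integer $n$ and a tolerance $\delta$, such that:*

- *It returns a context-free grammar $H$ with $S\subseteq L(H)$, in time $p(\|S\|,n,1/\delta)$.*
- *Every $G\in\mathcal R$ with $\|G\|\le n$ has a set $CS\subseteq L(G)$, with $\|CS\|\le q(n,1/\delta)$, for which the following holds. The output is the same grammar $H$ whenever $CS\subseteq S\subseteq L(G)$, and*
$$L(G)\subseteq L(H),\qquad h(L(H))\le(1+\varepsilon)\,h(L(G))+\delta .$$

Run on the successive prefixes of any enumeration of $L(G)$, such an algorithm converges in the sense of Gold (1967).

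### Formal languages

The alphabet $\Sigma$ is ordered and known to the learner, and $\lambda$ is the empty string. Logarithms are in base 2. For $L\subseteq\Sigma^+$, we write $L_j=L\cap\Sigma^j$. If $L$ is finite, $\|L\|$ is the sum of the lengths of its strings. We put
$$h_r(L)=\sup_{j\ge r}\frac{\log\max(1,|L_j|)}{j},\qquad h(L)=\lim_{r\to\infty}h_r(L).$$
The number $h(L)$ is the *entropy* of $L$.

A *context* is a pair $f=(u,v)$ of strings with $uv\ne\lambda$. It is a $(k,l)$-context if $|u|=k$ and $|v|=l$. It *occurs* in $w$ if $w=xuyvz$ for some $x,y,z\in\Sigma^*$. At most $(m+1)^4$ contexts occur in a string of length $m$.

### Context-free grammars

A target $G=\langle\Sigma,V,P,Z\rangle$ is $\lambda$-free and has no useless symbol. Its size is $\|G\|=\sum_{A\to\beta\in P}(1+|\beta|)$. It is *linear* if every right-hand side has at most one nonterminal. We write $L(G,A)$ for the language of a nonterminal $A$. The *thickness* of $G$ is the maximum, over $A\in V$, of the length of a shortest string of $L(G,A)$.

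Throughout, $n\ge2$, $|\Sigma|\le n$ and $s=\lceil\log n\rceil$. A grammar is *$n$-bounded* if it is in Chomsky normal form and has at most $n$ nonterminals. It is *$(n,r)$-bounded* if, in addition, every $A\in V$ satisfies $A\Rightarrow^*y$ and $Z\Rightarrow^*xAz$ for some terminal strings with $|y|\le r$ and $|xz|\le r$.

**Lemma 2** *A grammar of size at most $n$ and thickness at most $\tau$ is equivalent to a $(2n,2n^2\tau)$-bounded grammar. If it is linear, its thickness is at most $n$.*

**Proof** Introduce a nonterminal for each letter, binarize, eliminate unit rules and remove useless symbols. At most $2n$ nonterminals remain, each with a yield of length at most $n\tau$. Each is reached from $Z$ in fewer than $2n$ steps. Expanding the siblings along this path into shortest yields gives $|xz|\le2n^2\tau$. In a linear grammar, a shortest yield can be derived without using any rule twice. ■

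## 3. Context assemblies

### 3.1. Definition

The step decomposition of Patey and Coste (2026) nests contexts of one fixed size. We let the size vary, and we allow branching.

**Definition 3 (Assembly)** *An assembly is a nonempty ordered forest whose nodes are labelled by contexts. A node labelled $(u,v)$, whose children have yields $y_1,\dots,y_p$ with $p\ge0$, has yield $uy_1\cdots y_pv$. The yield of the forest is the concatenation of the yields of its roots.*

For example, a root $(\mathtt{ab},\mathtt{a})$ with two leaves $(\mathtt{c},\lambda)$ and $(\mathtt{bb},\lambda)$ is an assembly of $\mathtt{abcbba}$. Every label in an assembly of $w$ occurs in $w$.

A *cost function* $\kappa$ assigns positive integers to finitely many contexts, with $\sum_f2^{-\kappa(f)}\le1/4$. The cost of an assembly using only these contexts is the sum of the costs of its labels. Let $\mathcal A_m(\kappa,\theta)$ be the set of strings of length $m$ that have an assembly of cost at most $\theta$.

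**Lemma 4** *We have $|\mathcal A_m(\kappa,\theta)|\le2^\theta$. A grammar for this set can be computed in time polynomial in $m$, $\theta$ and the size of the table of $\kappa$.*

**Proof** Ordered forests with $t$ nodes are counted by the Catalan number $\mathrm{Cat}_t$. The sum of $2^{-\mathrm{cost}}$ over all assemblies is thus at most $\sum_{t\ge1}\mathrm{Cat}_t4^{-t}=1$. This gives the first claim.

For the second, use nonterminals $Y_{j,e}$ for the assemblies with yield length $j\le m$ and cost $e\le\theta$. The rules are
$$Y_{|uv|,\kappa(u,v)}\to uv,\qquad Y_{j+|uv|,\,e+\kappa(u,v)}\to uY_{j,e}v,\qquad Y_{j+j',e+e'}\to Y_{j,e}Y_{j',e'},$$
whenever the indices are in range. The start symbol derives every $Y_{m,e}$. ■

### 3.2. Decomposition

Fix an $n$-bounded grammar $G$, its language $L$ and a length $m$. We call *classes* the sets
$$C(A,B,k,l)=\{(u,v)\in\Sigma^k\times\Sigma^l: A\Rightarrow^*uBv\}\qquad(1\le k+l<m),$$
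$$C(A,k)=\{(y,\lambda):y\in L(G,A)_k\}\qquad(1\le k\le m),$$
where $A,B\in V$. There are at most $Q=n^2(m+1)^2$ classes.

The next lemma assembles every string of $L_m$ from small classes. It counts strings rather than derivations, so ambiguity plays no role.

**Lemma 5** *Let $b\ge s$, and suppose that $\Lambda=\log|L_m|>b$. Every $w\in L_m$ has an assembly with labels $f_1,\dots,f_t$, and there are classes $C_i\ni f_i$, such that*
$$|C_i|\le2^b\ \text{ for all } i,\qquad\sum_i\log|C_i|\le\Lambda,\qquad t\le4\Lambda/b .$$

**Proof** Fix a derivation tree of $w$. For a node $x$ with nonterminal $A_x$ and yield $w_x$, put $\varphi(x)=\log|L(G,A_x)_{|w_x|}|$.

Concatenation of strings of prescribed lengths is injective. So if $y$ has children $y_1,y_2$, then
$$\varphi(y_1)+\varphi(y_2)\le\varphi(y).\tag{1}$$
For the same reason, if $y$ is a proper descendant of $x$, and $(u,v)$ is the part of $w_x$ surrounding $w_y$, then
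$$\log|C(A_x,A_y,|u|,|v|)|+\varphi(y)\le\varphi(x).\tag{2}$$

Call $x$ *light* if $\varphi(x)\le b$, and *heavy* otherwise. A node with a terminal rule is light. For a light node we use the one-node assembly $(w_x,\lambda)$, whose class $C(A_x,|w_x|)$ has size $2^{\varphi(x)}$.

We show by induction that, for heavy $x$, the string $w_x$ has an assembly with $|C_i|\le2^b$, $\sum_i\log|C_i|\le\varphi(x)$ and $t\le4\varphi(x)/b-1$.

Among $x$ and its descendants, choose a deepest heavy node $y$ with $\varphi(y)\ge\varphi(x)-b$. It has two children $y_1,y_2$. Place their assemblies side by side. If $y\ne x$, put them under a new root labelled by the context $(u,v)$ of (2). Its class has size at most $2^{\varphi(x)-\varphi(y)}\le2^b$. By (1) and (2), $\sum_i\log|C_i|\le\varphi(x)$.

It remains to count nodes.

- If both children are light, then $t\le3<4\varphi(x)/b-1$.
- If exactly one child is heavy, its value of $\varphi$ is below $\varphi(x)-b$, by the choice of $y$. Hence $t\le2+4(\varphi(x)-b)/b-1<4\varphi(x)/b-1$.
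- If both are heavy, (1) gives $t\le1+4\varphi(y)/b-2\le4\varphi(x)/b-1$.

At the root, $\varphi=\Lambda$, which proves the lemma. ■

### 3.3. Closure

A characteristic set can show only short strings, whereas the hypothesis must contain all strings of the target. We now pass from one to the other. The construction does not require the grammar for the short strings to parse them as the target does.

Fix $n,r,\delta$. Let $d$ be the least positive integer such that
$$34sr+8+24\lceil\log(4d+5r+1)\rceil\le\delta d,\qquad\text{and put }m=4d+5r.\tag{3}$$
Both $d$ and $m$ are polynomial in $n,r,1/\delta$.

Let $X$ be a new symbol, called a *hole*. The *weight* of $\alpha\in(\Sigma\cup\{X\})^+$ is its number of terminals plus $d$ times its number of holes. A *completion* of $\alpha$ is a terminal string $x\alpha'z$, where $|xz|\le r$ and $\alpha'$ results from replacing each hole of $\alpha$ by a string of length between $1$ and $r$.

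**Definition 6 (Closure)** *Let $K\subseteq\Sigma^{\le m}$. A fragment of $K$ is a string $\alpha\in(\Sigma\cup\{X\})^+$ of weight at most $4d$ that has a completion in $K$. The closure $\mathrm{Cl}(K)$ is the set of terminal strings obtained from a fragment by repeatedly replacing a hole by a fragment of weight greater than $2d$.*

There may be exponentially many fragments. Nevertheless, a grammar for $\mathrm{Cl}(K)$ can be computed from one for $K$ in time polynomial in its size and $m$.

Indeed, the fragments are the image of $K$ under a finite transducer that erases a prefix and a suffix and replaces factors by $X$. Its states record the erased length, the length of the factor being replaced and the weight of the output. The usual product construction gives one grammar for all fragments and another for those of weight greater than $2d$. It remains to make $X$ a nonterminal deriving the start symbol of the second grammar.

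**Lemma 7** *If $G$ is $(n,r)$-bounded and $K$ contains all strings of $L(G)$ of length at most $m$, then $L(G)\subseteq\mathrm{Cl}(K)$.*

**Proof** Take a derivation tree of $w\in L(G)$. We successively replace subtrees by holes, and give each node the weight of its current yield.

While the root has weight greater than $4d$, choose a deepest node of weight greater than $2d$. It is neither a hole nor a node with a terminal rule. So it has two children, and its weight is at most $4d$. Replace its subtree by a hole. This lowers the weight of the root, so the process stops.

The string $w$ is recovered from the yield of the remaining tree by putting back the removed yields, all of weight greater than $2d$. It suffices to show that each of these yields $\alpha$, including the remaining one, is a fragment.

The string $\alpha$ has weight at most $4d$, so it has at most $4d$ terminals and at most four holes. With its holes read as the nonterminals they replaced, it is derived from some nonterminal $A$. Fill each hole with a yield of length at most $r$, and use a derivation $Z\Rightarrow^*xAz$ with $|xz|\le r$. The resulting completion lies in $L(G)$ and has length at most $4d+5r=m$. Hence it lies in $K$. ■

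**Lemma 8** *Let $0\le\gamma\le3s$, and suppose that $|K_j|\le2^{\gamma j+2sr}$ for all $j\le m$. Then $|\mathrm{Cl}(K)_j|\le2^{(\gamma+\delta)j-1}$ for all $j>m$.*

**Proof** A fragment with $a$ terminals is determined by a completion in $K$, of length at most $a+5r$, by its number of holes, and by at most ten positions in that completion. The number of such fragments is therefore at most
$$5(m+1)^{11}\,2^{\gamma(a+5r)+2sr}\le 2^{\gamma a+17sr+3+11\log(m+1)}.$$
Put $c=17sr+3+12\log(m+1)$. Since $a$ takes at most $m+1$ values, there are at most $2^{\gamma j+ct}$ sequences of $t$ fragments with $j$ terminals in total.

A string of $\mathrm{Cl}(K)_j$ is determined by the sequence of fragments in a leftmost derivation. If there are $t$ of them, they contain $t-1$ holes, so their total weight is $j+d(t-1)$. All but the first weigh more than $2d$. Hence $t<j/d+1\le2j/d$.

Summing over $t$ gives $|\mathrm{Cl}(K)_j|\le2^{\gamma j+2cj/d+1}$. By (3), $2c+2\le\delta d$. Since $j\ge d$, the claim follows. ■

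## 4. Identification in the limit with polynomial time and data

### 4.1. Algorithm

We first give an on-line learner for a single, arbitrary length $m$. With $Q=n^2(m+1)^2$, put
$$D=\lceil\log(16Q(m+1)^4)\rceil,\qquad b=\lceil6D/\varepsilon\rceil,\qquad M=2^b,\qquad T=2MQ .$$
The learner memorizes its first $M$ mistakes. It then works in rounds of $T$ mistakes, in which round $g$ tests the guess $\log|L_m|\le g$. It cannot tell which contexts of an example come from a derivation, so it counts them all.

**Algorithm 1:** context counter for length $m$

```
Initially: i ← 0; K ← ∅
Update(w), for w ∈ Σ^m \ K:
  i ← i + 1
  if i ≤ M then K ← K ∪ {w}
  else
    g ← b + ⌈(i − M)/T⌉
    if T divides i − M − 1 then set all counts c(f) to 0
    for each distinct context f occurring in w do c(f) ← c(f) + 1
    κ(f) ← ⌈log(4T(m+1)^4 / c(f))⌉ for each f with c(f) > 0
    K ← A_m(κ, θ_g), where θ_g = g(1 + 4D/b)
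```

Within a round, the counts sum to at most $T(m+1)^4$. So $\kappa$ is a cost function, and $K$ can be stored as the grammar of Lemma 4.

**Theorem 9** *Let $G$ be $n$-bounded and $L=L(G)$. Whichever strings of $L_m\setminus K$ are passed to Update, we always have $|K|\le|L_m|^{1+\varepsilon}$, and the number of calls is at most $M(1+2Qms)=(nm)^{O(1/\varepsilon)}$. The $i$-th call takes time polynomial in $i,n,m,1/\varepsilon$.*

**Proof** During the first $M$ calls, $K\subseteq L_m$. If there is a further call, then $\Lambda=\log|L_m|>b$, and Lemma 5 applies.

We claim that round $g=\lceil\Lambda\rceil$, if it is reached, has fewer than $T$ calls. Consider a call on $w$ in this round, and take the assembly of Lemma 5. We show that, just before the counts are incremented,
$$c(f_j)<M/|C_j|\quad\text{for some }j.\tag{4}$$
For the first call of the round, this holds because all counts are zero. For a later call, suppose that (4) fails. Then, for every $j$,
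$$\kappa(f_j)\le1+\log\big(8Q(m+1)^4|C_j|\big)\le\log|C_j|+D .$$
The assembly costs at most $\Lambda+4D\Lambda/b\le\theta_g$. So $w\in K$, a contradiction.

Charge the call to a pair $(C_j,f_j)$ satisfying (4). The call increments $c(f_j)$, because $f_j$ occurs in $w$. Thus a pair $(C,f)$ is charged at most $\lceil M/|C|\rceil$ times, which is less than $2M/|C|$ since $|C|\le M$. Each class is charged fewer than $2M$ times, and there are at most $Q$ classes. This proves the claim.

Consequently $g\le\lceil\Lambda\rceil\le ms$ throughout. This bounds the number of calls and, with Lemma 4, their running time. Finally, as $\Lambda>b$,
$$\theta_g\le\Lambda(1+1/b)(1+4D/b)\le\Lambda(1+\varepsilon/6)(1+2\varepsilon/3)\le(1+\varepsilon)\Lambda .\tag{5}$$
Lemma 4 then gives $|K|\le|L_m|^{1+\varepsilon}$. ■

The full learner runs Algorithm 1 at each short length and takes the closure.

**Algorithm 2:** closure learner

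```
Input: finite sample S; parameters n, r, ε, δ
compute d and m by (3)
for j = 1, ..., m do
  start Algorithm 1 for length j, with hypothesis K_j
  while S_j ⊄ K_j do
    Update(lexicographically least string of S_j \ K_j)
K ← K_1 ∪ ... ∪ K_m
R ← K ∪ {w ∈ Cl(K) : |w| > m}
return the grammar for R, with one extra start rule for each w ∈ S \ R
```

Here the start symbol is fresh, so the output generates exactly $R\cup S$.

**Lemma 10** *On every sample $S$, Algorithm 2 returns a grammar $H$ with $S\subseteq L(H)$, in time polynomial in $\|S\|,n,r,1/\varepsilon,1/\delta$.*

**Proof** Consistency is ensured by the last line. Consider a length $j$, with its values of $M$ and $Q$. If $|S_j|\le M$, there are $|S_j|$ calls. Otherwise, apply Theorem 9 to the one-nonterminal grammar for $\Sigma^+$. There are at most $M(1+2Qjs)<|S_j|(1+2Qjs)$ calls.

All the grammars $K_j$ thus have polynomial size. Parsing, closure and intersection with $\Sigma^{>m}$ take polynomial time. ■

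### 4.2. Characteristic set

Let $L$ be the target. For $j\le m$, run the while loop of Algorithm 2 on the entire finite set $L_j$, and let $CS_j$ be the set of strings passed to Update. We define
$$CS(L)=CS_1\cup\dots\cup CS_m .$$
This set depends on $L$ and the parameters, and not on a grammar for $L$.

**Lemma 11** *If $CS(L)\subseteq S\subseteq L$, then for every $j\le m$ the loop makes the same calls on $S_j$ as on $L_j$. In particular, it ends with $L_j\subseteq K_j$.*

**Proof** Suppose that the two runs have agreed so far. If $L_j\subseteq K_j$, both stop. Otherwise, the least string of $L_j\setminus K_j$ belongs to $CS_j\subseteq S_j$. Since $S_j\subseteq L_j$, it is also the least string of $S_j\setminus K_j$. ■

**Theorem 12** *Let $G$ be $(n,r)$-bounded, let $L=L(G)$, and let $H$ be the output of Algorithm 2 on a finite set $S\subseteq L$.*

1. *For $j\le m$, we have $|L(H)_j|\le|L_j|^{1+\varepsilon}$. For $j>m$, we have $|L(H)_j|\le2^{((1+\varepsilon)h_r(L)+\delta)j}$.*
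2. *If $CS(L)\subseteq S$, then $L\subseteq L(H)$, and $H$ depends only on $L$ and the parameters.*
3. *$\|CS(L)\|\le(nr/\delta)^{O(1/\varepsilon)}$.*

**Proof** (1) For $j\le m$ we have $L(H)_j=K_j$, and Theorem 9 applies.

Put $\gamma=(1+\varepsilon)h_r(L)\le2s$. We have $|L_j|\le2^{sr}$ for $j<r$, and $|L_j|\le2^{h_r(L)j}$ for $j\ge r$. Hence $|K_j|\le2^{\gamma j+2sr}$ for all $j\le m$. For $j>m$, Lemma 8 gives
$$|L(H)_j|\le|\mathrm{Cl}(K)_j|+|L_j|\le2^{(\gamma+\delta)j-1}+2^{\gamma j}\le2^{(\gamma+\delta)j},$$
where we used $\delta j\ge1$.

(2) By Lemma 11, the grammar for $K$ does not depend on $S$, and $K$ contains all strings of $L$ of length at most $m$. By Lemma 7, $L\subseteq R$. So no extra start rule is added.

(3) By Theorem 9, each $CS_j$ has at most $(nm)^{O(1/\varepsilon)}$ strings. Their length is at most $m$, which is polynomial in $n,r,1/\delta$. ■

By Lemma 2, Theorem 12 applies to every context-free grammar, for any $r$ above a polynomial in its size and thickness. Its first part holds before convergence as well as after.

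### 4.3. IPTD result

It remains to replace $h_r$ by $h$. For linear grammars, a polynomial value of $r$ is enough.

**Lemma 13** *Let $L$ have a linear grammar of size at most $n$, and let $r=100n^4/\delta^2$. Then $h_r(L)\le h(L)+\delta/4$.*

**Proof** Write $h=h(L)$. After splitting rules and removing unit rules and useless symbols, the grammar has at most $n$ nonterminals. All its rules have the form $A\to aB$, $A\to Ba$ or $A\to a$.

Let $A$ and $B$ lie in the same strongly connected component of the rule graph. Let $C$ be the set of pairs $(u,v)\in\Sigma^k\times\Sigma^l$ with $A\Rightarrow^*uBv$. We claim that
$$|C|\le2^{h(k+l+n)}.\tag{6}$$
This is clear if $|C|\le1$. Otherwise, fix a derivation $B\Rightarrow^*u'Av'$ with $|u'v'|<n$. Go $t$ times from $A$ to $B$ and back, choosing an element of $C$ each time, and complete the derivation in a fixed way. This produces $|C|^t$ distinct strings of $L$, all of length $t(k+l+|u'v'|)+e$, with $e$ independent of $t$. Letting $t$ grow proves (6).

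A derivation of a string of length $j$ passes through at most $n$ components. For each of them, record:

- the first and last nonterminals visited in it;
- the numbers $k,l$ of letters produced on the two sides within it;
- the letter and side of the rule that leaves it or ends the derivation.

There are at most $2(2n^3(j+1)^2)^n$ possible records. Given the record, the string is determined by one element of a set $C$ for each component. By (6), a nonempty $L_j$ therefore satisfies
$$\log|L_j|\le h(j+n^2)+1+n\log\big(2n^3(j+1)^2\big)\le hj+3n^3+4n\sqrt j .$$
Here we used $h\le\log n\le n$ and $\log(j+1)\le2\sqrt j$. For $j\ge r$, the last two terms sum to at most $\delta j/4$. ■

**Theorem 14** *For every $\varepsilon$, the class of all linear grammars is IPTD from above with relative error $\varepsilon$. The characteristic set has size $(n/\delta)^{O(1/\varepsilon)}$.*

**Proof** Run Algorithm 2 with parameters $2n$, $r=100n^4/\delta^2$, $\varepsilon$ and $\delta/2$. By Lemma 2, the target has a $(2n,r)$-bounded grammar. Lemma 10 gives the time bound. Theorem 12 gives the data bound, convergence and the inclusion $L\subseteq L(H)$. With Lemma 13, it also gives
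$$h(L(H))\le(1+\varepsilon)(h(L)+\delta/4)+\delta/2\le(1+\varepsilon)h(L)+\delta .\qquad■$$

The true entropy is also reached, with thick data, for nonlinear grammars in which two sentences can be combined into one. Examples are the usual grammars of arithmetic expressions and of Dyck languages.

**Corollary 15** *Consider grammars of size at most $n$ and thickness at most $\tau$ such that $Z\Rightarrow^*xZyZz$ for some terminal strings $x,y,z$. If the learner is also given $\tau$, the conclusions of Definition 1 hold for them, with time polynomial also in $\tau$ and with data $(n\tau/\delta)^{O(1/\varepsilon)}$.*

**Proof** In the derivation tree of $xZyZz$, the paths to the two occurrences of $Z$ consist of three segments and one branching rule. Remove the cycles from each segment, and expand all side symbols into shortest yields. This gives $|xyz|\le4n\tau$.

Using this derivation $t-1$ times gives $|L_j|^t$ strings of $L$ of length $tj+(t-1)|xyz|$. So $|L_j|\le2^{h(L)(j+4n\tau)}$. For $r=16n^2\tau/\delta$, it follows that $h_r(L)\le h(L)+\delta/4$. We conclude as in Theorem 14. ■

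So far the learner counts contexts of all sizes. We now show that local ones suffice.

**Proposition 16** *Modify Algorithm 1 to count only $(k,l)$-contexts with $k+l\le b$, and to use $\theta_g=g+4D(g+m)/b$. Then Theorem 14 holds with the entropy bound $(1+\varepsilon)h(L)+\varepsilon+\delta$, and all counted contexts satisfy $k+l=O(\log(n/\delta)/\varepsilon)$.*

**Proof** In Lemma 5, use $\varphi(x)+|w_x|$ in place of $\varphi(x)$, and $\log|C_i|+|u_iv_i|$ in place of $\log|C_i|$, where $f_i=(u_i,v_i)$. Inequalities (1) and (2) remain valid. Nodes with a terminal rule remain light, since $b\ge s+1$.

As $\sum_i|u_iv_i|=m$, the same induction gives an assembly with
$$|u_iv_i|\le b,\qquad|C_i|\le2^b,\qquad\sum_i\log|C_i|\le\Lambda,\qquad t\le4(\Lambda+m)/b.$$
The proof of Theorem 9 applies with the new threshold, and gives $|K|\le|L_m|^{1+\varepsilon}2^{\varepsilon m}$. In Theorem 12, we then use $\gamma=(1+\varepsilon)h_r(L)+\varepsilon\le3s$. ■

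Lists of contiguous factors would not do. The palindromes have entropy $\frac12\log|\Sigma|$, but every string is a prefix of one palindrome and a suffix of another. Every strictly locally testable language containing them thus has full entropy.

Finally, the size bound can be exchanged for an entropy bound.

**Proposition 17** *Fix $\varepsilon$, $\delta$ and a rational $\gamma$ with $0\le\gamma\le\log|\Sigma|$. There is a polynomial-time algorithm, receiving only $S$, that returns a consistent grammar of entropy at most $(1+\varepsilon)\gamma+\delta$. Every linear grammar $G$ with $h(L(G))\le\gamma$ has a set $CS\subseteq L(G)$ of size $(\|G\|/\delta)^{O(1/\varepsilon)}$ such that the output contains $L(G)$ whenever $CS\subseteq S\subseteq L(G)$.*

**Proof** Put $\gamma_0=(1+\varepsilon)(\gamma+\delta/4)$. Run the algorithm of Theorem 14 for each $n$ with $\max(2,|\Sigma|)\le n\le\|S\|$.

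Each $K_j$ comes with a known bound on its cardinality: the number of memorized strings, or $2^{\theta_g}$. Keep a run if all these bounds are at most $2^{\gamma_0j+2sr}$, for the values $s,r$ of that run. Return the union of $S$ and the outputs that were kept. By Lemma 8, this finite union has entropy at most $\gamma_0+\delta/2\le(1+\varepsilon)\gamma+\delta$.

If $S\subseteq L(G)$, the run with $n=\|G\|$ passes the test, by (5) and Lemma 13. Take its characteristic set. To ensure that this run is performed, add shortest strings of $L(G)$ until the total size reaches $n$. If $L(G)$ is exhausted first, consistency already gives the inclusion. The added strings have total length $O(n)$: by removing cycles, a linear grammar of size $n$ that generates a string of length at least $n$ generates one of length between $n$ and $2n$. ■

This output may keep changing as $S$ grows. It converges if it is recomputed only when a new example is rejected.

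### 4.4. Lower bounds

The first three limitations hold regardless of running time.

**Proposition 18** *Let $\Sigma=\{0,1\}$. Consider learners whose output must contain the target on all positive samples that include a characteristic set.*

1. *If the output must have exactly the entropy of the target, then right-linear grammars of size at most $n$ require characteristic sets of size $2^{\Omega(n)}$.*
2. *A learner receiving only the sample cannot achieve entropy at most $(1+\varepsilon)h(L)+\delta$, with $\delta<1$, for all right-linear targets.*
3. *Achieving this bound for all $(n,n)$-bounded grammars requires characteristic sets of size $2^{\Omega(n)}$.*

**Proof** Let $CS$ be the characteristic set of $\Sigma^+$. If another target $L'$ contains $CS$, the union of the two characteristic sets is a sample for both. The output on it contains $\Sigma^+$, and so has entropy 1. In each case we exhibit an $L'$ for which this is forbidden.

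(1) If $\|CS\|<2^k$, some $z\in\Sigma^k$ is not a factor of any string of $CS$. The nonempty strings avoiding $z$ have a right-linear grammar of size $O(k)$, and entropy at most $\log(2^k-1)/k<1$.

(2) Take the finite language $CS\cup\Sigma$, whose entropy is 0.

(3) Take the rules $A_i\to0\mid1$ for $0\le i<n$, and $A_i\to A_{i-1}A_{i-1}$ for $0<i<n$, with start symbol $A_{n-1}$. This $(n,n)$-bounded grammar generates all nonempty strings of length at most $2^{n-1}$, and has entropy 0. So $CS$ must contain a longer string. ■

Thus $h_r$ cannot be replaced by $h$ in Theorem 12.

Our last bound concerns the exponent in Theorem 9. It uses the following standard assumption on the generator of Goldreich (2000); see Applebaum and Lovett (2016). The reduction is modelled on those of Daniely and Vardi (2021).

*Local generator assumption.* For every integer $\sigma\ge2$, there are $k$ and $P:\{0,1\}^k\to\{0,1\}$ with the following property. Choose $N=\nu^\sigma$ independent uniform $k$-tuples $e_i$ of distinct elements of $\{1,\dots,\nu\}$. With probability $1-o(1)$ over this choice, polynomial-size circuits have negligible advantage in distinguishing $(P(x_{e_1}),\dots,P(x_{e_N}))$, for uniform $x\in\{0,1\}^\nu$, from a uniform string.

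**Proposition 19** *Under this assumption, there is no constant $c$ such that, for every $\varepsilon$, some on-line learner with polynomial update time and context-free hypotheses $K\subseteq\Sigma^m$ keeps $|K|\le|L_m|^{1+\varepsilon}$ and makes $O((nm)^c)$ mistakes on all $n$-bounded targets.*

**Proof** Suppose that there is such a positive integer $c$. Take $k$ and $P$ for $\sigma=3c+1$. Put $\nu=2^a$, $t=\lfloor a/k\rfloor$, $m=ka+t$ and $\varepsilon=1/(2k^2)$.

For seeds $x^1,\dots,x^t\in\{0,1\}^\nu$, let $L$ consist of the strings
$$\langle e\rangle\,P(x^1_e)\cdots P(x^t_e),$$
where $\langle e\rangle$ is the $ka$-bit code of an arbitrary $k$-tuple $e$. An automaton for $L$ stores its position, the index being read and at most $kt\le a$ seed bits. So $L$ has an $n$-bounded grammar with $n=O(m\nu^2)$, and $nm\le\nu^3$ for large $\nu$. Moreover, $|L|^{1+\varepsilon}=2^{ka+a/(2k)}=o(2^m)$.

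Given the tuples $e_i$ and $t$ strings of $N$ bits, form $w_i$ by appending their $i$-th bits to $\langle e_i\rangle$. Choose $i$ uniformly and run the learner on $w_1,\dots,w_{i-1}$, rejecting if it exceeds its time bound. Accept if its hypothesis contains $w_i$ and does not contain a fresh uniform string of length $m$.

If the $t$ strings are outputs of the generator, all $w_i$ lie in one language $L$ as above. The learner makes $O(\nu^{3c})=o(N)$ mistakes, so the test accepts with probability $1-o(1)$.

If they are uniform, $w_i$ is independent of the hypothesis and within statistical distance $o(1)$ of uniform. Writing $p$ for the density of the hypothesis in $\Sigma^m$, the test accepts with probability at most $\mathbb E[p(1-p)]+o(1)\le1/4+o(1)$.

Replacing the $t=O(\log\nu)$ strings one at a time contradicts the assumption. ■

## 5. Conclusion and perspectives

Given a bound on its size, every linear grammar can be identified from above with polynomial time and positive data, to within any fixed excess of entropy. The limit grammar depends only on the language and the parameters. Counts of $(k,l)$-contexts of logarithmic size suffice, without any assumption of substitutability, determinism or thickness. For approximate identification, this answers the question of Patey and Coste (2026) on the reach of locality among linear grammars.

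Two questions remain. The closure of Definition 6 can produce a nonlinear grammar from a linear target, and we do not know whether a learner that counts contexts can keep its hypotheses linear. Also, Proposition 19 concerns mistakes on arbitrary sequences of examples. It does not exclude characteristic sets of size polynomial in both $n$ and $1/\varepsilon$.
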